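\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Compact Relaxation Theorem for Pairwise MRFs with Piecewise Linear Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard linear programming relaxation of a labeling problem with $L$
states has $L^2$ unknowns on each edge. Zach and H\"ane found an equivalent
program with $2KL$ unknowns and $2L(K+1)+K$ constraints per edge for priors
that are piecewise linear in the label difference with $K$ segments. Their
derivation uses minimum cuts, perspective functions and Lagrangian duality. We
give a self-contained proof that uses none of these. An edge marginal is
compressed by splitting it according to the segments, and an edge marginal of
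no greater cost is rebuilt by matching labels in increasing order within each
segment. The proof also shows that $K$ of the constraints are redundant, and it
bypasses two lemmas of the original derivation that do not hold as stated.
\end{abstract}

\section{Introduction}

Maximum a-posteriori (MAP) inference in a pairwise Markov random field (MRF) is
NP-hard, and it is often replaced by a linear programming (LP)
relaxation~\cite{chekuri,werner}. This relaxation stores an $L\times L$ matrix
on each edge, which is expensive when the number $L$ of labels is large. In
imaging the pairwise potential, or prior, is frequently a piecewise linear
function of the label difference with a small number $K$ of segments. For such
priors Zach and H\"ane~\cite[Theorem~1]{zh} gave a program with only $2KL$
unknowns per edge that is equivalent to the standard one.

Their argument, the only one we know of, has three stages. A minimum-cut graph
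yields a small program for convex priors, from which a single segment is
obtained by sending a penalty to infinity. A pointwise minimum of potentials is
then exchanged for a choice of one potential per edge. Finally, that choice is
made convex with perspective functions, and the resulting bilinear constraints
are linearized by a duality argument.

One may ask whether the two linear programs can be compared directly. We do so
with two observations. On one segment the cost of a matrix depends only on its
row and column sums. Moreover, $2L$ inequalities between partial sums decide
which row and column sums can occur. Together these give explicit maps between
the two feasible sets that preserve the node variables and never increase the
cost.

The program is due to~\cite{zh}, and the tools we apply to it are classical.
Matching mass in increasing order is the monotone coupling of Hoeffding and
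Fr\'echet~\cite{frechet}, also known as the north-west corner
rule~\cite{hoffman}. Hoffman and Veinott~\cite{hv} study this rule for matrices
with staircase support, and Lemma~\ref{lem:band} below is an elementary case of
that theory. Chekuri et al.~\cite{chekuri} use the same thresholding of partial
sums to round the relaxation for convex priors. Keeping one copy of the
variables for each alternative is the device of disjunctive
programming~\cite{balas}, and Kolesnikov and Lysenko~\cite{kl} split a transport
plan by the active piece of a minimum of affine costs. Our contribution is the
direct proof assembled from these ideas. It assumes none of the cited results.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main} states
the theorem. The entire proof is in Sections~\ref{sec:band} (one segment)
and~\ref{sec:min} (several segments). Section~\ref{sec:compare} relates it to
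the derivation in~\cite{zh}.

\section{Background}
\label{sec:background}

\subsection{Notations}

Let $({\cal V},{\cal E})$ be a finite graph with oriented edges $(s,t)$, and let
${\cal L}=\{0,\dots,L-1\}$. The letters $i,j$ denote labels, and $\Delta^L$ is
the set of probability vectors on $\cal L$. Capital letters denote partial sums:
for $p\in\mathbb R^L$ and any integer $n$,
\[
  P(n)=\sum_{i\in{\cal L},\ i\le n}p^i .
\]
Thus $P(n)=0$ for $n<0$, and $P(n)$ is the total of $p$ for $n\ge L-1$. A
\emph{coupling} of $p$ and $q$ is a non-negative $L\times L$ matrix $\pi$ with
row sums $p$ and column sums $q$; its total need not be one. It \emph{lies in
the band} $[a,b]$ if $\pi^{ij}>0$ implies $a\le j-i\le b$.

\subsection{The Standard Relaxation}

Given unary potentials $\theta_s^i$ and pairwise potentials $\theta_{st}^{ij}$,
the standard relaxation minimizes
\begin{equation}
  E_{\text{LP-MRF}}=\sum_{s,i}\theta_s^i x_s^i
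  +\sum_{(s,t)\in\cal E}\ \sum_{i,j}\theta_{st}^{ij}x_{st}^{ij}
  \label{eq:lp}
\end{equation}
over node marginals $x_s\in\Delta^L$ and couplings $x_{st}$ of $x_s$ and $x_t$.
A value $\theta_{st}^{ij}=\infty$ means that $x_{st}^{ij}$ is fixed to zero and
its term is omitted. An infeasible program has minimum $\infty$.

\section{The Main Result}
\label{sec:main}

Consider one edge $(s,t)$ and suppress its subscript. As in~\cite[Eq.~5]{zh}, we
write a prior with $K$ segments as
\begin{equation}
  \theta^{ij}=\min\bigl\{\alpha^k(j-i)+\beta^k\ :\ 0\le k<K,\ \ a^k\le j-i\le b^k\bigr\},
  \label{eq:prior}
\end{equation}
with real $\alpha^k,\beta^k$, integers $a^k\le b^k$, and $\min\emptyset=\infty$.
Every piecewise linear function of $j-i$ has this form: let $a^k$ and $b^k$ be
the smallest and largest label differences at which segment $k$ supplies the
value. No continuity, convexity or symmetry is required. The intervals may
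overlap, and all data may vary from edge to edge.

The compact program replaces $x_{st}$ by non-negative vectors
$p^k,q^k\in\mathbb R^L$, one pair for each segment, subject to
\begin{align}
  \sum_k p^k&=x_s, & \sum_k q^k&=x_t, \label{eq:sum}\\
  P^k(i)&\le Q^k(i+b^k)\quad\text{for all }k,i, &
  Q^k(j)&\le P^k(j-a^k)\quad\text{for all }k,j. \label{eq:shift}
\end{align}
The cost of the edge is the linear function
\begin{equation}
  C_{st}=\sum_k\Bigl(\sum_j(\alpha^k j+\beta^k)\,q^{kj}-\sum_i\alpha^k i\,p^{ki}\Bigr),
  \label{eq:cost}
\end{equation}
and the objective is
$E_{\text{compact}}=\sum_{s,i}\theta_s^ix_s^i+\sum_{(s,t)\in\cal E}C_{st}$, again
with $x_s\in\Delta^L$.

\begin{theorem}
  \label{thm:main}
  For arbitrary unary potentials and priors of the form~\eqref{eq:prior}, the
  compact program has $2KL$ unknowns and $2L(K+1)$ linear constraints per edge,
  and it is equivalent to the standard relaxation. More precisely, for every
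  fixed choice of node marginals, $E_{\text{LP-MRF}}$ and $E_{\text{compact}}$
  have the same minimum over their edge variables. In particular, they have the
  same optimal value and the same optimal node marginals.
\end{theorem}

In the proof, $p^k$ and $q^k$ will be the row and column sums of the part of
$x_{st}$ that uses segment $k$. Section~\ref{sec:band} shows
that~\eqref{eq:shift} describes exactly the pairs that arise from a band, and
Section~\ref{sec:min} adds up the segments.

\begin{remark}
  We count as in~\cite[Remark~1]{zh}, so non-negativity bounds are not included.
  The node variables and their simplex constraints are common to both programs.
  The count $2L(K+1)+K$ in~\cite{zh} includes the $K$ equations
  $\sum_i p^{ki}=\sum_j q^{kj}$, which we will see are implied
  by~\eqref{eq:shift}.
\end{remark}

\section{A Single Linear Segment}
\label{sec:band}

\begin{lemma}
  \label{lem:band}
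  Let $a\le b$ be integers. Non-negative vectors $p,q\in\mathbb R^L$ have a
  coupling in the band $[a,b]$ if and only if
  \begin{equation}
    P(i)\le Q(i+b)\quad\text{and}\quad Q(j)\le P(j-a)\qquad\text{for all }i,j\in{\cal L}.
    \label{eq:band}
  \end{equation}
\end{lemma}

\begin{proof}
  For a coupling in the band, all mass in rows $\le i$ lies in columns
  $\le i+b$, and all mass in columns $\le j$ lies in rows $\le j-a$. This
  gives~\eqref{eq:band}.

  Conversely, assume~\eqref{eq:band}. Taking $i=j=L-1$ shows that the totals of
  $p$ and $q$ bound each other, so they have a common value $m$. For
  $u\in(0,m]$ define
  \[
    I(u)=\min\{n\in\mathbb Z: P(n)\ge u\},\qquad
    J(u)=\min\{n\in\mathbb Z: Q(n)\ge u\}.
  \]
  Both belong to $\cal L$. Let $\pi^{ij}$ be the length of the (possibly empty)
  interval on which $I=i$ and $J=j$. Since $I=i$ exactly on $(P(i-1),P(i)]$, row
  $i$ of $\pi$ sums to $p^i$. Likewise column $j$ sums to $q^j$. Finally,
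  by~\eqref{eq:band},
  \[
    u\le P(I)\le Q(I+b)\qquad\text{and}\qquad u\le Q(J)\le P(J-a).
  \]
  Minimality of $J$ and $I$ gives $J\le I+b$ and $I\le J-a$. Hence $\pi$ lies in
  the band $[a,b]$.
\end{proof}

\section{Minimum of Linear Segments}
\label{sec:min}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Each edge carries $2K$ vectors of length $L$, the $2L$
  equations~\eqref{eq:sum} and the $2KL$ inequalities~\eqref{eq:shift}. This
  gives the counts.

  Once the node marginals are fixed, the unary terms agree and both programs
  separate over the edges, so it suffices to treat one edge. If $\pi^k$ is any
  coupling of $p^k$ and $q^k$, substituting its row and column sums
  into~\eqref{eq:cost} gives
  \begin{equation}
    C_{st}=\sum_k\sum_{i,j}\bigl(\alpha^k(j-i)+\beta^k\bigr)\,\pi^{kij}.
    \label{eq:identity}
  \end{equation}

  \emph{Splitting.} Let $x_{st}$ be feasible for the standard relaxation. Assign
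  each positive entry $x_{st}^{ij}$ to one segment attaining the minimum
  in~\eqref{eq:prior}. This writes $x_{st}=\sum_k\pi^k$ with $\pi^k$ in the band
  $[a^k,b^k]$. The row and column sums $p^k,q^k$ of these matrices
  satisfy~\eqref{eq:sum}, and by Lemma~\ref{lem:band} they
  satisfy~\eqref{eq:shift}. Every positive $\pi^{kij}$ has coefficient
  $\theta^{ij}$ in~\eqref{eq:identity}, so
  $C_{st}=\sum_{i,j}\theta^{ij}x_{st}^{ij}$.

  \emph{Merging.} Let $(p^k,q^k)_k$ be feasible for the compact program.
  Lemma~\ref{lem:band} gives a coupling $\pi^k$ of $p^k$ and $q^k$ in the band
  $[a^k,b^k]$. By~\eqref{eq:sum}, $x_{st}=\sum_k\pi^k$ is a coupling of $x_s$
  and $x_t$. By~\eqref{eq:prior}, every positive $\pi^{kij}$ has coefficient at
  least $\theta^{ij}$ in~\eqref{eq:identity}. Hence $x_{st}$ is feasible and
  $C_{st}\ge\sum_{i,j}\theta^{ij}x_{st}^{ij}$.

  Each minimum is therefore at most the other.
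\end{proof}

\begin{remark}
  The same proof, with the same counts, applies when each piece has a cost
  $f(i)+g(j)$ on a domain $\{(i,j):j\le\phi(i),\ i\le\psi(j)\}$ with
  $\phi,\psi:{\cal L}\to\mathbb Z$ non-decreasing. Replace $i+b$ by $\phi(i)$ and
  $j-a$ by $\psi(j)$, and charge $\sum_i f(i)p^i+\sum_j g(j)q^j$. This covers
  unevenly spaced label values and arbitrary real breakpoints.
\end{remark}

\section{Comparison with the Original Derivation}
\label{sec:compare}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{The Compact Programs}

The inequalities~\eqref{eq:band} force equal totals, and they extend to all
integers $i,j$ because partial sums are monotone and constant beyond each end of
the label range. For equal totals we also have
\[
  \sum_j j\,q^j-\sum_i i\,p^i=\sum_{n\in\cal L}\bigl(P(n)-Q(n)\bigr).
\]
Our program is thus $E_{\text{min-linear}}$ of~\cite[Eq.~28]{zh} without its $K$
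redundant equations, apart from one sign. The slope term is printed there with
$Q-P$, whereas a prior in $j-i$ requires $P-Q$.

The denoising experiment in~\cite{zh} uses a variant, Eq.~29 there, for priors
$\min_k\{\alpha^k|j-i|+\beta^k\}$ with $\alpha^k\ge0$. It
replaces~\eqref{eq:shift} by equality of the totals of $p^k$ and $q^k$, and it
charges $\alpha^k\sum_n|P^k(n)-Q^k(n)|+\beta^k\sum_jq^{kj}$ for piece $k$. Our
argument justifies this variant as well. The distance $|j-i|$ counts the $n$ for
which exactly one of $i,j$ is at most $n$, so every coupling of $p$ and $q$
satisfies
\[
  \sum_{i,j}|j-i|\,\pi^{ij}\ \ge\ \sum_{n\in\cal L}|P(n)-Q(n)|.
\]
The coupling defined by $I$ and $J$ in Section~\ref{sec:band} attains equality,
since $I(u)\le n$ means $u\le P(n)$ and $J(u)\le n$ means $u\le Q(n)$. Hence,
again, neither splitting nor merging increases the cost.

\subsection{Point-Wise and Term-Wise Minima}

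Lemma~3 of~\cite{zh} asserts that, for fixed node marginals, a pointwise minimum
of potentials has the same optimal cost as the best single potential. This can
fail for fractional marginals. Take $L=2$, $x_s=x_t=(\frac12,\frac12)$ and the
two potentials $j-i$ and $i-j$. Each has cost $0$ under every coupling. Their
pointwise minimum $-|j-i|$ has cost $-1$ under the coupling
$x_{st}^{01}=x_{st}^{10}=\frac12$.

The same example contradicts Lemma~2 of~\cite{zh}, which equates the cost of the
best single potential, here $0$, with the value of the linearized program, here
$-1$. The two discrepancies cancel: the first and last programs in that chain
agree, by Theorem~\ref{thm:main}, although the intermediate one can differ from
both. The direct proof never forms the intermediate program.

\section{Conclusion}

The equivalence of the compact and the standard relaxation follows from one
elementary fact about the row and column sums of band matrices. The resulting
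proof covers every piecewise linear prior treated by the theorem of Zach and
H\"ane, saves $K$ constraints per edge, and gives an explicit rule for
recovering optimal edge marginals from an optimal compact solution.

\end{document}
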